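\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\lmin}{\lambda_{\min}}

\title{Necessary and Sufficient Conditions for the Uniform Integrability of the
OLS Estimators, and the Exact Rate of Convergence of their Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Approximating the moments of an estimator by those of its normal limit requires uniform integrability. Afendras and Markatou established this property for ordinary least squares with a fixed design. We characterize it for independent observations, allowing random designs, heteroscedasticity and misspecification. For identically distributed observations $(x,Y)$ with error $\varepsilon$, we assume only the second moments used in the central limit theorem. The absolute moment of order $r\le2$ then converges to its normal value if and only if it is finite for one sample size. For $r>2$ exactly one more condition is needed, namely $t^2\E[|\varepsilon|^r;|x|>t]\to0$. At the boundary of this condition the moment converges to a different limit, which we compute. We also find the exact order of the error in the integer moments as a function of the design, for errors that are independent of the design and have nonzero excess kurtosis. For such errors this answers a question of Afendras and Markatou.
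\end{abstract}

\section{Introduction}
\label{sec:intro}

Consider independent observations $(x_i,Y_i)\in\RR^p\times\RR$ and the linear regression model
\[
Y_i=x_i^\top\beta+\varepsilon_i,\qquad i=1,\ldots,n,
\]
where $p$ is fixed. Let $\mathbf X$ be the matrix with rows $x_i^\top$ and $\mathbf Y$ the vector of responses. The ordinary least squares (OLS) estimator is $b_n=\mathbf X^+\mathbf Y$, where $\mathbf X^+$ is the Moore--Penrose inverse. It equals $(\mathbf X^\top\mathbf X)^{-1}\mathbf X^\top\mathbf Y$ when $\mathbf X$ has rank $p$. If the observations are independent and identically distributed (iid) copies of $(x,Y)$, and $\varepsilon=Y-x^\top\beta$, the standard assumptions are
\begin{equation}
\label{eq.iid}
\E|x|^2<\infty,\qquad \Sigma\doteq\E xx^\top\ \text{is nonsingular},\qquad \E|x\varepsilon|^2<\infty,\qquad \E x\varepsilon=0 .
\end{equation}
They make $\sqrt n(b_n-\beta)$ asymptotically normal, even if the regression function is not linear. They do not guarantee the convergence of its moments, which is what one uses when approximating a risk or the variance of a cross validation criterion.

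For sums of independent variables, moment convergence is classical; see \citet{Bahr1965} and \citet{Brown1970}, whose criterion goes back to Bernstein. \citet{AM2016} treat OLS with a fixed design and centered errors of equal variance. Their main theorem gives uniform integrability of the powers of order $r<R$ when $\sup_i\E|\varepsilon_i|^R<\infty$. For the sample mean they obtain the rates $n^{-1/2}$ and $n^{-1}$ for odd and even moments, and they leave open how the design affects these rates.

With a random design, $\mathbf X^\top\mathbf X$ can be nearly singular, and the usual approach is to bound the moments of its inverse. Sufficient conditions for moment bounds or moment convergence in time series are given by \citet{BP1991} and \citet{CI2011}. \citet{Hansen2015} studies the integrated mean squared error of series estimators, and \citet{DL2009} bound the moments of ratios. The work closest to ours is \citet{Mourtada2022}. For iid data he obtains sharp bounds on the second moment, with explicit dependence on $p$, from fourth moment assumptions and the small-ball condition
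\begin{equation}
\label{eq.SB}
\sup_{|\theta|=1}\PP(|\theta^\top x|\le t)\le Ct^\alpha\quad\text{for some $C,\alpha>0$ and all $t>0$}.
\end{equation}
He also shows that \eqref{eq.SB} is necessary for his bounds on the smallest eigenvalue. Without it, the inverse moments can be infinite even for continuous sub-Gaussian regressors \citep{SKS2026}.

We give conditions that are both necessary and sufficient. Under \eqref{eq.iid} alone, for $r>2$, the sequence $|\sqrt n(b_n-\beta)|^r$ is uniformly integrable from some index on if and only if
\[
\E|b_m|^r<\infty\ \text{ for one } m\ge p,\qquad\text{and}\qquad \lim_{t\to\infty}t^2\,\E[|\varepsilon|^r;|x|>t]=0.
\]
For $r\le2$ the first condition alone is the criterion. The exponent of $t$ is $2$ for every $r$. Hence all moments of the estimator may converge although its linear approximation $n^{-1/2}\Sigma^{-1}\sum_i x_i\varepsilon_i$ has no moment of order greater than two.

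Section~\ref{sec:UI} derives this criterion from an asymptotic formula for the moments, valid for triangular arrays and covering fixed and random designs together. Section~\ref{sec:rate} extends the rates $n^{-1/2}$ and $n^{-1}$ to random designs and then determines the exact effect of the design on the rate. Section~\ref{sec:disc} discusses the scope of the results.

\section{Uniform integrability under fixed and random designs}
\label{sec:UI}

The laws of the observations may depend on $n$; this index is often suppressed. We write $|\cdot|$ for the Euclidean norm or the cardinality, $\|\cdot\|$ for the operator norm, and $\E[U;F]=\E(U\one_F)$. A sequence is called uniformly integrable if it is so after deleting finitely many terms. Assume that $\Sigma_n\doteq\sum_i\E x_ix_i^\top$ is finite and nonsingular, and put
\[
u_i=\Sigma_n^{-1/2}x_i,\quad w_i=u_i\varepsilon_i,\quad a_i=\max\{|u_i|,|w_i|\},\quad M=\sum_iu_iu_i^\top,\quad W=\sum_iw_i .
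\]
We study $\zeta_n\doteq\Sigma_n^{1/2}(b_n-\beta)$, which equals $M^{-1}W$ when $M$ is nonsingular.

\begin{definition}
A sample belongs to $\mathcal L(K)$ if $\sum_i\E a_i^2\le K$ and $\E W=0$. A sequence of samples in $\mathcal L(K)$ is \emph{regular} if $\Omega_n\doteq\Cov(W)$ converges to a matrix $\Omega$ and $\sum_i\E[a_i^2;a_i>\eta]\to0$ for every $\eta>0$.
\end{definition}

Samples satisfying \eqref{eq.iid} form a regular sequence. Set
\[
\ell_s\doteq\sum_i\E\min\{a_i^2,a_i^s\},\qquad s=3,4 .
\]
Then $\ell_4\le\ell_3\le K$, and $\ell_3^2\le K\ell_4$ by the Cauchy--Schwarz inequality. For a regular sequence $\ell_4\to0$.

Two things can prevent uniform integrability: a nearly singular design, and a few large observations. To measure them, let $G=\{\lmin(M)\ge1/2\}$ and $J=\{i:a_i>1\}$. For $S\subset\{1,\ldots,n\}$ let
\[
M_S=\sum_{i\in S}u_iu_i^\top,\qquad \rho_S=(I+M_S)^{-1}\sum_{i\in S}w_i,\qquad\rho_\emptyset=0,
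\]
so that $\rho_S$ is a ridge fit to the observations in $S$. Define
\[
D_n(r)\doteq\E[|\zeta_n|^r;G^c],\qquad T_n(r)\doteq\sum_{1\le|S|\le p}\E[|\rho_S|^r;S\subset J].
\]

\begin{theorem}
\label{theo.main}
Consider a regular sequence, and let $r>0$ and $Z\sim N_p(0,\Omega)$. Then $\zeta_n\to Z$ in distribution, and
\begin{equation}
\label{eq.main}
\E|\zeta_n|^r=\E|Z|^r+D_n(r)+(1+o(1))\,T_n(r)+o(1),
\end{equation}
where for large $n$ the two sides are finite or infinite together. The following are equivalent:
\begin{enumerate}
\item[\rm(a)] $|\zeta_n|^r$ is uniformly integrable;
\item[\rm(b)] $\E|\zeta_n|^r\to\E|Z|^r$;
\item[\rm(c)] $\E f(\zeta_n)\to\E f(Z)$ for every continuous $f$ with $f(z)=O(1+|z|^r)$;
\item[\rm(d)] $D_n(r)\to0$ and $T_n(r)\to0$.
\end{enumerate}
If $r\le2$, the condition $T_n(r)\to0$ always holds.
\end{theorem}

The proof needs two lemmas. The first explains why sets of at most $p$ observations suffice. It is related to the representation of ridge regression as a determinantal average of interpolators \citep{DLM2020,SFS2020}. Put $y_i=|\varepsilon_i|\min\{|u_i|,1\}$.

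\begin{lemma}
\label{lem.ridge}
For every $F\subset\{1,\ldots,n\}$,
\[
|\rho_F|\le\sum_{i\in F}y_i\qquad\text{and}\qquad|\rho_F|\le(2|F|+1)^p\max_{S\subset F,\ |S|\le p}|\rho_S| .
\]
\end{lemma}

\begin{proof}
The matrix $B=I+M_F$ dominates both $I$ and $u_iu_i^\top$ for $i\in F$. Hence $|B^{-1}u_i|^2\le u_i^\top B^{-1}u_i\le\min\{|u_i|^2,1\}$, which gives the first inequality.

For $t\in[0,1]^F$ let $B(t)=I+\sum_it_iu_iu_i^\top$ and $\nu(t)=\det B(t)\cdot B(t)^{-1}\sum_it_iw_i$. By Cramer's rule, the $j$th coordinate of $\nu(t)$ is $\det(I-e_je_j^\top+\sum_it_iu_i\tilde u_i^\top)$, where $e_j$ is the $j$th unit vector and $\tilde u_i$ is $u_i$ with its $j$th entry replaced by $\varepsilon_i$. This polynomial has degree at most $p$. It is affine in each $t_i$, since $t_i$ multiplies a matrix of rank at most one. M\"obius inversion therefore gives
\[
\nu(\one_F)=\sum_{S\subset F,\ |S|\le p}\ \sum_{S'\subset S}(-1)^{|S\setminus S'|}\nu(\one_{S'}).
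\]
There are at most $(2|F|+1)^p$ terms. Moreover, $\nu(\one_{S'})=\det(I+M_{S'})\rho_{S'}$ and $\det(I+M_{S'})\le\det(I+M_F)$. Dividing by $\det(I+M_F)$ proves the second inequality.
\end{proof}

Next we remove the large observations. Let $\bar u_i=u_i\one_{\{i\notin J\}}$, $\bar w_i=w_i\one_{\{i\notin J\}}$, and
\[
\bar W=\sum_i\bar w_i,\qquad A=\sum_i\bar u_i\bar u_i^\top-I,\qquad \pi_n=\sum_i\PP(i\in J)\le\ell_4 .
\]
Define $\bar W_{(S)}$ and $A_{(S)}$ by omitting the indices in $S$ from the sums, and let $N_S=|J\setminus S|$. These three variables are independent of the observations in $S$. On $\{S\subset J\}$ we have $\bar W_{(S)}=\bar W$ and $A_{(S)}=A$.

\begin{lemma}
\label{lem.bounds}
Let the sample belong to $\mathcal L(K)$, and let $r>0$ and $q\ge2$. The following hold with constants depending only on $p,q,r,K$.
\begin{enumerate}
\item[\rm(i)] $|\E\bar W|\le\ell_4$ and $\|\E A\|\le\ell_4$. For $|S|\le p$, $\E|\bar W_{(S)}|^q\le C$ and $\E\|A_{(S)}\|^q\le C\ell_4$.
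\item[\rm(ii)] $G^c\subset\{\|A\|>1/2\}$, $\PP(G^c)\le C\ell_4$, and $\E[|\bar W|^r;J\ne\emptyset]\le C\ell_4$.
\item[\rm(iii)] If $T_n(r)<\infty$, then $\big|\E|\rho_J|^r-T_n(r)\big|\le C\ell_4T_n(r)$ and $\E\|A\|^r|\rho_J|^r\le C\ell_4^{\min\{r,1\}/2}T_n(r)$.
\item[\rm(iv)] $T_n(r)\le CL_n(r)$, where $L_n(r)\doteq\sum_i\E[y_i^r;i\in J]$. If $L_n(r)<\infty$, the terms of $T_n(r)$ with $|S|\ge2$ sum to at most $C\ell_4L_n(r)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $\E W=0$ and $\E M=I$, both means are bounded by $\sum_i\E[a_i^2;a_i>1]$. The inequality of \citet{Rosenthal1970} states that $\E|\sum\eta_i|^q\le C_q\{(\sum\E\eta_i^2)^{q/2}+\sum\E|\eta_i|^q\}$ for independent centered $\eta_i$. Apply it to each entry of $\bar W-\E\bar W$ and $A-\E A$, noting that $\sum\E|\bar w_i|^k\le K$ and $\sum\E|\bar u_i|^{2k}\le\ell_4\le K$ for $k\ge2$. This settles $S=\emptyset$. For general $S$ use $|\sum_{i\in S}\bar w_i|\le p$ and $\E(\sum_{i\in S}|\bar u_i|^2)^q\le p^q\ell_4$.

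(ii) The matrix $M$ dominates $I+A$, so the first two claims follow from (i). The last expectation is at most $\sum_i\PP(i\in J)\E|\bar W_{(\{i\})}|^r$.

(iii) By independence,
\[
\E[|\rho_J|^r;|J|\le p]=\sum_{1\le|S|\le p}\E[|\rho_S|^r;S\subset J]\,\PP(N_S=0),
\]
and $\PP(N_S=0)\ge1-\pi_n$. By Lemma~\ref{lem.ridge},
\begin{equation}
\label{eq.dom}
|\rho_J|^r\le\sum_{1\le|S|\le p}|\rho_S|^r\one_{\{S\subset J\}}(2p+2N_S+1)^{pr}.
\end{equation}
If $|J|>p$, every $N_S$ here is at least one. Since $\E2^{N_S}\le e^{\pi_n}$,
\[
\E[(2p+2N_S+1)^{pr};N_S\ge1]\le C\,\E(2^{N_S}-1)\le C\pi_n .
\]
This proves the first claim. For the second, multiply \eqref{eq.dom} by $\|A\|^r$ and replace $A$ by $A_{(S)}$ in the term indexed by $S$. Then use independence and
\[
\E(2p+2N_S+1)^{pr}\|A_{(S)}\|^r\le C(\E\|A_{(S)}\|^{2r})^{1/2}\le C\ell_4^{\min\{r,1\}/2}.
\]

(iv) For $|S|\le p$, Lemma~\ref{lem.ridge} gives $|\rho_S|^r\le p^r\sum_{i\in S}y_i^r$. For fixed $i$, the sum of $\prod_{j\in S\setminus\{i\}}\PP(j\in J)$ over $S\ni i$ is at most $e^{\pi_n}$. It is at most $e^{\pi_n}-1$ if $S=\{i\}$ is excluded.
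\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo.main}]
Regularity implies $\max_i|\E w_i|\to0$, so the centered $w_i$ satisfy Lindeberg's condition and $W\to Z$ in distribution. Also $\PP(J\ne\emptyset)\to0$ and $A\to0$ in probability. Thus $M\to I$ in probability and $\zeta_n\to Z$ in distribution.

We have $M=I+A+M_J$, and hence $W=\bar W+(M-A)\rho_J$. On $G$ this gives
\[
\zeta_n=\rho_J+M^{-1}(\bar W-A\rho_J).
\]
Since $2\|A\|>1$ on $G^c$, it follows that, on the whole sample space,
\begin{equation}
\label{eq.key}
|\zeta_n\one_G-\rho_J|\le2|\bar W|+2\|A\|\,|\rho_J| .
\end{equation}
In particular, $\zeta_n\one_{G\cap\{J=\emptyset\}}$ is bounded in every $L^q$. It converges to $Z$ in distribution, so
\begin{equation}
\label{eq.bulk}
\E[|\zeta_n|^r;G,J=\emptyset]\to\E|Z|^r .
\end{equation}

Suppose that $T_n(r)<\infty$. For each $\eta>0$ there is $C_\eta$ such that $\big||z|^r-|z'|^r\big|\le\eta|z'|^r+C_\eta|z-z'|^r$ for all $z,z'$. Apply this to $\zeta_n\one_G$ and $\rho_J$ on $\{J\ne\emptyset\}$. By \eqref{eq.key} and Lemma~\ref{lem.bounds},
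\begin{equation}
\label{eq.large}
\big|\E[|\zeta_n|^r;G,J\ne\emptyset]-T_n(r)\big|\le C\eta T_n(r)+C'_\eta\big(\ell_4+\ell_4^{\min\{r,1\}/2}T_n(r)\big).
\end{equation}
As $\eta$ is arbitrary, the left side is $o(1+T_n(r))$. Together with \eqref{eq.bulk}, this proves \eqref{eq.main}.

Suppose instead that $\E[|\rho_S|^r;S\subset J]=\infty$ for some $S$ with $|S|\le p$. The event $\{N_S=0,\ \|A_{(S)}\|\le1/4\}$ is independent of the observations in $S$. Its probability is at least $1-C\ell_4$, which is positive for large $n$. On its intersection with $\{S\subset J\}$, the event $G$ occurs, $J=S$, and \eqref{eq.key} gives $|\zeta_n|\ge|\rho_S|/2-2n$. Hence $\E|\zeta_n|^r=\infty$.

Formula \eqref{eq.main} shows that (b) and (d) are equivalent. Given convergence in distribution, the equivalence of (a), (b) and (c) is standard \citep[Theorems 3.5 and 3.6]{Billingsley1999}. Finally, $y_i\le a_i$, so $L_n(r)\le\ell_4$ for $r\le2$, and Lemma~\ref{lem.bounds}(iv) gives the last assertion.
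\end{proof}

\begin{remark}
\label{rem.fixed}
For a fixed design, $M=I$, $D_n(r)=0$, and $u_i^\top u_j=h_{ij}$ are the entries of the hat matrix. Under the assumptions of \citet{AM2016}, $\max_ih_{ii}\to0$ and the $\varepsilon_i^2$ are uniformly integrable, so the sequence is regular. Their normalized estimator is a bounded linear image of $\zeta_n$. For $R>2$,
\[
L_n(R)\le p\,(\max_ih_{ii})^{R/2-1}\sup_i\E|\varepsilon_i|^R\to0 .
\]
Thus Theorem~\ref{theo.main} contains their Theorems 1 and 2 and adds the endpoint $r=R$. In this special case $\zeta_n$ is a sum of independent vectors, so the endpoint also follows from \citet{Brown1970}.
\end{remark}

The next example shows that the sets of size $p$ cannot be dropped from $T_n(r)$.

\begin{example}
\label{exm.p}
Let $p\ge2$ and $r>5p$. Put $z_i=ne_i$ for $i<p$ and $z_p=n(e_1+\cdots+e_{p-1})+e_p$. For $i\le p$, let $x_i=z_i$ with probability $n^{-5}$ and $x_i=0$ otherwise. Choose the other $x_i$ deterministic, of length $O(n^{-1/2})$, so that $\Sigma_n=I$. Let $\varepsilon_i=0$ for $i<p$, $\varepsilon_p=\pm n$, and $\varepsilon_i=\pm1$ for $i>p$, with independent fair signs. Since $\sum_{i\le p}\E a_i^2=O(1/n)$, the sequence is regular. For large $n$, $D_n(r)=0$ and $J\subset\{1,\ldots,p\}$.

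Any $p-1$ of the vectors $z_i/n$ have linearly independent limits. Hence $|\rho_S|=O(1)$ when $S\subset J$ and $|S|<p$, and these sets contribute $O(n^{-5})$ to $T_n(r)$. When $S=J=\{1,\ldots,p\}$, the last coordinate of $\rho_S$ is $\varepsilon_p/\{2+(p-1)n^2/(1+n^2)\}$. Therefore $T_n(r)\ge n^{r-5p}/(p+1)^r\to\infty$.
\end{example}

For iid observations the criterion becomes much simpler. Assume \eqref{eq.iid} and write $v=\Sigma^{-1/2}x$, so that $u_i=v_i/\sqrt n$ and $\zeta_n=\Sigma^{1/2}\sqrt n(b_n-\beta)$. Put
\[
\tau_r(t)\doteq\E[|\varepsilon|^r;|v|>t],
\]
and consider the condition
\begin{equation}
\label{eq.F}
\E|b_m|^r<\infty\quad\text{for at least one } m\ge p .
\end{equation}
In statements about iid samples, constants may depend on the law of $(x,Y)$.

\begin{theorem}
\label{theo.iid}
Assume \eqref{eq.iid}.
\begin{enumerate}
\item[\rm(a)] For $0<r\le2$, the sequence $|\sqrt n(b_n-\beta)|^r$ is uniformly integrable if and only if \eqref{eq.F} holds.
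\item[\rm(b)] For $r>2$, it is uniformly integrable if and only if \eqref{eq.F} holds and $\tau_r(t)=o(t^{-2})$ as $t\to\infty$. Its expectations are eventually bounded if and only if \eqref{eq.F} holds and $\tau_r(t)=O(t^{-2})$.
\item[\rm(c)] If $r>2$, \eqref{eq.F} holds and $t^2\tau_r(t)\to c<\infty$, then, with $\mathrm B$ the beta function,
\[
\E|\zeta_n|^r\to\E|Z|^r+c\,\mathrm B\Big(\frac r2-1,\frac r2+1\Big).
\]
\end{enumerate}
\end{theorem}

The conditions in (b) are unchanged if $|v|$ is replaced by $|x|$ in $\tau_r$. To control $D_n(r)$ without inverse moments we use Jacobi's representation of OLS as an average of subsample fits; see \citet{Wu1986} for subsamples of arbitrary size. We include its short derivation.

\begin{lemma}
\label{lem.sing}
Under \eqref{eq.iid} and \eqref{eq.F}, $\E|b_n|^r<\infty$ for all $n\ge m$, and $\PP(G^c)+D_n(r)=O(e^{-cn})$ for some $c>0$.
\end{lemma}

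\begin{proof}
Let $b_S=\mathbf X_S^+\mathbf Y_S$ be the estimator computed from the subsample $S$. We claim that $b_n$ is a convex combination of the $b_S$ with $|S|=m$. Let $k$ be the rank of $\mathbf X$; the case $k=0$ is trivial. All these estimators lie in the row space of $\mathbf X$. Using orthonormal coordinates there, we may suppose that $\mathbf X$ has $k$ columns. Put $d_S=\det(\mathbf X_S^\top\mathbf X_S)$. Cramer's rule and the Cauchy--Binet formula give, for every $S$,
\[
d_S=\sum_{F\subset S,\ |F|=k}d_F,\qquad d_Sb_S=\sum_{F\subset S,\ |F|=k}d_Fb_F .
\]
Every $F$ of size $k$ lies in the same number of sets of size $m$. Summing over these sets and comparing with $S=\{1,\ldots,n\}$ gives $b_n=\sum_{|S|=m}d_Sb_S/\sum_{|S|=m}d_S$, as claimed. Consequently
\[
|b_n-\beta|^r\le\sum_{|S|=m}|b_S-\beta|^r ,
\]
which proves the first assertion.

For $|S|=m$, the event $G^c$ is contained in $\{\lmin(\sum_{i\notin S}v_iv_i^\top)<n/2\}$, which is independent of $b_S$. Choose $t$ so that $\E[vv^\top;|v|\le t]$ dominates $\frac34I$. Hoeffding's inequality, applied to the entries of $\sum_{i\notin S}v_iv_i^\top\one_{\{|v_i|\le t\}}$, bounds the probability of this event by $Ce^{-c'n}$ with $c'>0$. Hence $D_n(r)\le Cn^{r/2+m}e^{-c'n}\E|b_m-\beta|^r$.
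\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo.iid}]
We may replace $\sqrt n(b_n-\beta)$ by $\zeta_n$. Condition \eqref{eq.F} is clearly necessary in (a) and (b), so assume it. Then $D_n(r)\to0$ by Lemma~\ref{lem.sing}, and Theorem~\ref{theo.main} gives (a). For $r>2$ it remains to study $T_n(r)$. Note that
\[
|\rho_{\{i\}}|^r=|\varepsilon_i|^r\varphi(|u_i|),\qquad\text{where }\varphi(s)=\Big(\frac s{1+s^2}\Big)^r .
\]

Keeping only the singletons with $1<|u_i|\le2$, we obtain
\[
T_n(r)\ge(2/5)^r\,n\,\E[|\varepsilon|^r;\sqrt n<|v|\le2\sqrt n].
\]
If $T_n(r)\to0$, the choice $n=4^j$ gives $\E[|\varepsilon|^r;2^j<|v|\le2^{j+1}]=o(4^{-j})$. Summing over $j\ge k$ gives $\tau_r(2^k)=o(4^{-k})$, and monotonicity gives $\tau_r(t)=o(t^{-2})$. The same argument applies with $O$ in place of $o$.

Conversely, suppose that $\tau_r(t)\le Ct^{-2}$ for $t\ge t_0$. By Lemma~\ref{lem.sing} and Theorem~\ref{theo.main}, $T_n(r)$ is finite for large $n$. Since $|\rho_{\{1\}}|\le a_1\le1$ when $1\notin J$, we have $\E|\rho_{\{1\}}|^r<\infty$ for such $n$. Hence
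\begin{equation}
\label{eq.local}
r\int_0^{t_0}t^{r-1}\tau_r(t)\,dt=\E[|v\varepsilon|^r;|v|\le t_0]+t_0^r\tau_r(t_0)<\infty .
\end{equation}
Moreover,
\[
L_n(r)\le n\,\E\big[|\varepsilon|^r\min\{|v|/\sqrt n,1\}^r\big]=r\,n^{1-r/2}\int_0^{\sqrt n}t^{r-1}\tau_r(t)\,dt .
\]
Because $r>2$, the right side is bounded, and it tends to zero if $\tau_r(t)=o(t^{-2})$. Lemma~\ref{lem.bounds}(iv) completes the proof of (b).

In (c), $L_n(r)$ is bounded, so the sets with $|S|\ge2$ contribute $o(1)$ to $T_n(r)$. Also $n\E[a_1^r;a_1\le1]\to0$ by dominated convergence. Thus
\[
T_n(r)=n\,\E\big[|\varepsilon|^r\varphi(|v|/\sqrt n)\big]+o(1)=\int_0^\infty\varphi'(s)\,n\tau_r(s\sqrt n)\,ds+o(1).
\]
Here $|\varphi'(s)|\le r\min\{s^{r-1},s^{-r-1}\}$, which with \eqref{eq.local} justifies the use of Fubini's theorem. The range $s<t_0/\sqrt n$ contributes $O(n^{1-r/2})$. On the remaining range the integrand is dominated by the integrable function $C|\varphi'(s)|s^{-2}$. Therefore
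\[
T_n(r)\to c\int_0^\infty\frac{\varphi'(s)}{s^2}\,ds=2c\int_0^\infty\frac{\varphi(s)}{s^3}\,ds=c\int_0^\infty\frac{y^{r/2-2}}{(1+y)^r}\,dy,
\]
and (c) follows from \eqref{eq.main}.
\end{proof}

Condition \eqref{eq.F} does not require \eqref{eq.SB}. For example, if $x$ takes finitely many values, so does $(\mathbf X^\top\mathbf X)^+$, and \eqref{eq.F} follows from $\E|x\varepsilon|^r<\infty$. When \eqref{eq.SB} does hold, the criterion involves the law of a single observation only.

\begin{corollary}
\label{cor.SB}
Assume \eqref{eq.iid}.
\begin{enumerate}
\item[\rm(a)] Under \eqref{eq.SB}, $|\zeta_n|^2$ is uniformly integrable. For $r>2$, $|\zeta_n|^r$ is uniformly integrable if and only if $\E[|\varepsilon|^r\min\{|x|,1\}^r]<\infty$ and $\tau_r(t)=o(t^{-2})$. Both conditions hold if $\E|x|^2|\varepsilon|^r<\infty$.
\item[\rm(b)] Let $\varepsilon$ be independent of $x$, with mean zero and positive variance, and let $\PP(\theta^\top x=0)=0$ for all $\theta\ne0$. For $r>0$, $|\zeta_n|^r$ is uniformly integrable if and only if \eqref{eq.SB} holds and $\E|\varepsilon|^r<\infty$.
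\end{enumerate}
\end{corollary}

\begin{proof}
(a) Necessity follows from Theorem~\ref{theo.iid} and \eqref{eq.local}. For sufficiency we must derive \eqref{eq.F} from $\E[|\varepsilon|^r\min\{|x|,1\}^r]<\infty$, which is automatic for $r=2$.

The squared Frobenius norm of the inverse of a square matrix is the sum of the inverse squared distances from each row to the span of the others. Hence \eqref{eq.SB} gives $\PP(\lmin(\sum_{i\le p}x_ix_i^\top)\le t)\le Ct^{\alpha/2}$. Using $k$ independent blocks, the corresponding probability for $kp$ rows is at most $C^kt^{k\alpha/2}$. Take $k>2r/\alpha$, so that the inverse of this eigenvalue is in $L^r$, and take the sample size $m=kp+1$. Since $\zeta_m=(I+M^{-1})\rho_{\{1,\ldots,m\}}$, Lemma~\ref{lem.ridge} gives
\[
|\zeta_m|\le\sum_{i=1}^m\Big(1+\frac1{\lmin(M-u_iu_i^\top)}\Big)y_i .
\]
Each term is a product of two independent variables in $L^r$, so \eqref{eq.F} holds.

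(b) In view of (a), it suffices to show that \eqref{eq.F} implies \eqref{eq.SB}. At sample size $m$, $\lambda=\lmin(\mathbf X^\top\mathbf X)$ is almost surely positive. The component of $b_m-\beta$ along a corresponding unit eigenvector is $\lambda^{-1/2}\sum_ic_i\varepsilon_i$, where the unit vector $c\in\RR^m$ depends only on $\mathbf X$. By Fatou's lemma and compactness, $\inf_{|c|=1}\E|\sum_ic_i\varepsilon_i|^r>0$. Hence $\E\lambda^{-r/2}<\infty$. As in \citet{Mourtada2022}, for $|\theta|=1$ we conclude that $\PP(|\theta^\top x|\le t)^m\le\PP(\lambda\le mt^2)\le Ct^r$.
\end{proof}

\begin{example}
Let $p=1$, $\PP(x>t)=t^{-6}$ for $t\ge1$, and $\varepsilon=\pm x$ with an independent fair sign. Then $\E(\varepsilon\mid x)=0$, \eqref{eq.iid} holds, $\Omega=2$, and $|b_n-\beta|\le1$. For $r<6$, $\E|\varepsilon|^r$ is finite and $\tau_r(t)$ is a multiple of $t^{r-6}$ for large $t$; in particular $\tau_4(t)=2t^{-2}$. So $\E|\zeta_n|^r\to\E|Z|^r$ for $r<4$, the moments are unbounded for $r>4$, and
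\[
\E\zeta_n^4\to12+\tfrac23,\qquad\text{whereas}\quad\E Z^4=12 .
\]
\end{example}

\section{On the rate of the moment convergence}
\label{sec:rate}

We now consider integer moments, that is, $\E f(\zeta_n)$ for monomials $f(z)=z_1^{k_1}\cdots z_p^{k_p}$.

\subsection{General case}

\begin{theorem}
\label{theo.rate}
Let the sample belong to $\mathcal L(K)$, let $f$ be a monomial of degree $r\ge1$, and let $Z_n\sim N_p(0,\Omega_n)$. Put $s=3$ if $r$ is odd and $s=4$ if $r$ is even. If $T_n(r)+D_n(r)<\infty$, then
\[
|\E f(\zeta_n)-\E f(Z_n)|\le C\{\ell_s+T_n(r)+D_n(r)\},
\]
where $C$ depends only on $p,r,K$.
\end{theorem}

\begin{proof}
Assign weight one to each entry of $\bar W$ and weight two to each entry of $A$. The weight of a monomial or a joint cumulant in these entries is the sum of the weights of its arguments. Cumulants of order at least two are additive over the observations. By Lyapunov's inequality, such a cumulant of weight $k$ is at most $C\sum_i\E[a_i^k;a_i\le1]$ in absolute value. So all these cumulants are bounded, and those of weight at least four are $O(\ell_4)$. If $\gamma$ is the largest absolute cumulant of weight three, then $\gamma\le C\ell_3$ and $\gamma^2\le C\ell_4$. The means are $O(\ell_4)$ by Lemma~\ref{lem.bounds}(i). Finally, $\Cov(\bar W)=\Omega_n+O(\ell_4)$, because truncation changes the first two moments of $w_i$ by at most $\E[a_i^2;a_i>1]$, and $\E|w_i|\le\sqrt K$.

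Expand the expectation of a monomial $g(\bar W,A)$ as a sum, over partitions of its factors, of products of cumulants. A partition contributes $O(\ell_4)$ if it has a singleton, a block of weight at least four, or two blocks of weight three. Every other partition consists of pairs of entries of $\bar W$ and at most one block of weight three. That block is present exactly when $g$ has odd weight. Thus
\begin{equation}
\label{eq.cum}
\E g(\bar W,A)-\E g(Z_n,0)=
\begin{cases}O(\ell_4),&g\text{ of even weight},\\ O(\gamma+\ell_4),&g\text{ of odd weight}.\end{cases}
\end{equation}
Applying this to the terms of $\tr(A^2)(1+|\bar W|^2)^r$ gives
\begin{equation}
\label{eq.AW}
\E\|A\|^2|\bar W|^r\le C\ell_4 .
\end{equation}

Set $\Phi=f(\bar W)-\nabla f(\bar W)^\top A\bar W$. On $G\cap\{J=\emptyset\}$ we have $|\zeta_n|\le2|\bar W|$ and
\[
\zeta_n=\bar W-A\zeta_n=\bar W-A\bar W+A^2\zeta_n,
\]
so Taylor's formula gives $|f(\zeta_n)-\Phi|\le C\|A\|^2|\bar W|^r$. Everywhere, $|\Phi|\le C(1+\|A\|^2)|\bar W|^r$. Hence \eqref{eq.AW} and Lemma~\ref{lem.bounds}(ii) give $\E[|\Phi|;G^c\cup\{J\ne\emptyset\}]\le C\ell_4$. Inequality \eqref{eq.large} uses only membership in $\mathcal L(K)$, and with $\eta=1$ it gives $\E[|\zeta_n|^r;G,J\ne\emptyset]\le C\{\ell_4+T_n(r)\}$. Altogether,
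\begin{equation}
\label{eq.Phi}
\E f(\zeta_n)=\E\Phi+O\big(\ell_4+T_n(r)+D_n(r)\big).
\end{equation}
The monomials of $\Phi$ have weights $r$ and $r+2$, so \eqref{eq.cum} finishes the proof.
\end{proof}

\begin{corollary}
\label{cor.rate}
Let $f,r,s$ be as in Theorem~\ref{theo.rate}. Assume \eqref{eq.iid}, \eqref{eq.F} and $\E|x|^s(1+|\varepsilon|^{\max\{r,s\}})<\infty$. Then $\E f(\zeta_n)-\E f(Z)$ is $O(n^{-1/2})$ for odd $r$ and $O(n^{-1})$ for even $r$.
\end{corollary}

\begin{proof}
Here $\Omega_n=\Omega$ and $\ell_s\le n\E a_1^s=O(n^{1-s/2})$. With $r'=\max\{r,s\}$, we have $L_n(r)\le\pi_n+L_n(r')\le\ell_s+n\E|u_1|^s|\varepsilon_1|^{r'}=O(n^{1-s/2})$. Apply Theorem~\ref{theo.rate} with Lemmas~\ref{lem.bounds}(iv) and~\ref{lem.sing}.
\end{proof}

For $x\equiv1$ and $r\ge3$ the moment assumption is $\E|\varepsilon|^r<\infty$, and we recover the rates in Theorem 3 of \citet{AM2016}.

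\subsection{Errors independent of the design}

Now let the errors be iid and independent of $\mathbf X$, with $\mu_k=\E\varepsilon_1^k$, $\mu_1=0$ and, after rescaling, $\mu_2=1$. The rows of $\mathbf X$ are independent, fixed or random, and $\Sigma_n$ is finite and nonsingular. The sample belongs to $\mathcal L(2p)$, and $\Omega_n=I$. Define
\[
H_n\doteq\sum_i\E\min\{|u_i|^2,|u_i|^4\},\qquad
\Theta_n\doteq\Big|\sum_i\E[u_i^{\otimes3};|u_i|\le1]\Big|,
\]
where $u^{\otimes3}$ is the array of all products of three coordinates of $u$. Fix an even integer $r\ge4$, and let $Z\sim N_p(0,I)$. Let $\Delta_n$ be the maximum of $|\E f(\zeta_n)-\E f(Z)|$ over monomials of degree at most $r$, and let $\Delta_n^{\rm e}$ be the maximum over those of even degree. Put $D_n^*=\PP(G^c)+D_n(r)$. We write $\asymp$ when each side is at most a constant times the other.

\begin{theorem}
\label{theo.exact}
Suppose that $\mu_r<\infty$, $\mu_4\ne3$ and $D_n^*<\infty$. Then
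\[
\Delta_n^{\rm e}+D_n^*\asymp H_n+D_n^*,\qquad
\Delta_n+D_n^*\asymp|\mu_3|\Theta_n+H_n+D_n^*,
\]
with constants depending only on $p$, $r$ and the law of the errors. The upper bounds on $\Delta_n^{\rm e}$ and $\Delta_n$ also hold when $\mu_4=3$.
\end{theorem}

\begin{proof}
\emph{Upper bounds.} Since $a_i=|u_i|\max\{1,|\varepsilon_i|\}$, independence gives $\ell_4\le CH_n$. For $k\le r$ we have $L_n(k)\le\pi_n+L_n(r)\le CH_n$ and $D_n(k)\le D_n^*$. Theorem~\ref{theo.rate} then gives the bound on $\Delta_n^{\rm e}$.

Consider the cumulants of weight three. Here $\E w_i=0$, so $\sum_i|\E\bar w_i|\le\ell_4$. These cumulants therefore differ by $O(\ell_4)$ from the sums over $i$ of the corresponding uncentered moments. In those sums, replacing the restriction $a_i\le1$ by $|u_i|\le1$ costs at most $\sum_i\E[a_i^4;|u_i|\le1]\le CH_n$. By independence of the errors and the design,
\begin{equation}
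\label{eq.third}
\operatorname{cum}(\bar W_j,\bar W_k,\bar W_l)=\mu_3\sum_i\E[u_{ij}u_{ik}u_{il};|u_i|\le1]+O(H_n),\qquad
\Cov(\bar W_j,A_{kl})=O(H_n).
\end{equation}
Hence $\gamma\le|\mu_3|\Theta_n+CH_n$, and \eqref{eq.cum} and \eqref{eq.Phi} give the bound on $\Delta_n$.

\emph{Lower bounds.} Write $\delta=\Delta_n^{\rm e}+D_n^*$. On $G$, direct calculation gives
\[
\E(|\zeta_n|^2\mid\mathbf X)=\tr M^{-1},\qquad \E(|\zeta_n|^4\mid\mathbf X)=g(M)+(\mu_4-3)Q,
\]
where $g(M)=(\tr M^{-1})^2+2\tr M^{-2}$ and $Q=\sum_i|M^{-1}u_i|^4$. Let
\[
\psi(M)=\tr(M+M^{-1}-2I)=\sum_j(\lambda_j-1)^2/\lambda_j,\qquad\Psi=\E[\psi(M);G]+\E[\tr M;G^c],
\]
the $\lambda_j$ being the eigenvalues of $M$. Since $\E\tr M=p$, we have $\E[|\zeta_n|^2;G]=p+\Psi-2p\PP(G^c)$. Thus $\Psi\le C\delta$.

On $G$,
\[
|g(M)-g(I)+(2p+4)\tr(M-I)|\le C\psi(M).
\]
For $\|M\|\le2$ this is Taylor's formula in the eigenvalues. For $\|M\|>2$, the left side is at most $C\|M\|$ and $\psi(M)\ge\|M\|/4$. Also
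\[
|\E[\tr(M-I);G]|=|\E[\tr(M-I);G^c]|\le\Psi+p\PP(G^c).
\]
Hence $\E[g(M);G]=g(I)+O(\delta)$. As $g(I)=\E|Z|^4$ and $\mu_4\ne3$, the fourth moment formula yields $\E[Q;G]\le C\delta$.

The sum $\sum_i\min\{|u_i|^2,|u_i|^4\}$ is at most $16Q$ on $G\cap\{\|M\|\le2\}$. It is always at most $\tr M$, and $\tr M\le4p\psi(M)$ on the rest of $G$. Therefore
\[
H_n\le16\,\E[Q;G]+4p\Psi\le C\delta .
\]

Finally, take $f(z)=z_jz_kz_l$ in \eqref{eq.Phi}. Each monomial of $\nabla f(\bar W)^\top A\bar W$ contains an entry of $A$. Every cumulant involving such an entry is $O(H_n)$, by \eqref{eq.third} and the bounds in the proof of Theorem~\ref{theo.rate}. So $\E\Phi=\operatorname{cum}(\bar W_j,\bar W_k,\bar W_l)+O(H_n)$. By \eqref{eq.third}, $|\mu_3|\Theta_n\le C(\Delta_n+H_n+D_n^*)\le C'(\Delta_n+D_n^*)$.
\end{proof}

The term $D_n^*$ disappears in the two cases of main interest.

\begin{corollary}
\label{cor.exact}
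In the setting of this subsection, suppose that $\mu_r<\infty$ and $\mu_4\ne3$.
\begin{enumerate}
\item[\rm(a)] Let the design be fixed, and let $\Gamma_n$ be $p\times p$ matrices such that $V_n=\Gamma_n(\mathbf X^\top\mathbf X)^{-1}\Gamma_n^\top$ converges to a nonsingular $V$. The largest difference between the moments of degree at most $r$ of $\Gamma_n(b_n-\beta)$ and those of $N_p(0,V)$ has the exact order
\[
\|V_n-V\|+\sum_ih_{ii}^2+|\mu_3|\Big(\sum_{i,j}h_{ij}^3\Big)^{1/2}.
\]
For the moments of even degree the same holds without the last term.
\item[\rm(b)] Let the rows be iid, and assume \eqref{eq.F}. For large $n$,
\[
\Delta_n^{\rm e}\asymp\E\min\{|v|^2,|v|^4/n\}.
\]
In particular, $\Delta_n^{\rm e}=O(1/n)$ if and only if $\E|x|^4<\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Here $D_n^*=0$ and $|u_i|^2=h_{ii}\le1$, so $H_n=\sum_ih_{ii}^2$ and $\Theta_n^2=\sum_{i,j}h_{ij}^3$. The matrices $\Gamma_n\Sigma_n^{-1/2}$ and their inverses are eventually bounded. Thus the largest moment difference from $N_p(0,V_n)$ has order $\Delta_n$. Replacing $V_n$ by $V$ changes the normal moments by $O(\|V_n-V\|)$, while the errors in the second moments are exactly the entries of $V_n-V$. The required difference therefore has order $\|V_n-V\|+\Delta_n$. The argument for even degrees is the same.

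(b) The sequence $nH_n=\E\min\{n|v|^2,|v|^4\}$ is positive and increases to $\E|v|^4$. By Lemma~\ref{lem.sing}, $D_n^*=o(H_n)$.
\end{proof}

\section{Discussion}
\label{sec:disc}

Theorem~\ref{theo.main} splits an absolute moment of the OLS estimator into its normal value, a contribution from nearly singular designs, and a contribution from at most $p$ large observations. For iid data the singular contribution is exponentially small as soon as the moment is finite at one sample size, and the large observations are governed by the single function $\tau_r$. This gives a complete criterion for moment convergence under \eqref{eq.iid}. In particular, $n\,\E(b_n-\beta)(b_n-\beta)^\top$ converges to the sandwich matrix $\Sigma^{-1}\E(\varepsilon^2xx^\top)\Sigma^{-1}$ unless the mean squared error is infinite for every $n\ge p$.

Corollary~\ref{cor.exact}(a) answers the question of \citet{AM2016} on the effect of the design, for iid errors with $\mu_4\ne3$, and Theorem~\ref{theo.exact} extends the answer to random designs. Some restriction on the errors is unavoidable in the lower bounds, since normal errors and a fixed design give $\Delta_n=0$. The lower bounds concern the largest error in a family of moments; an individual moment may converge faster. Throughout, the dimension is fixed and the observations are independent, so we do not cover the dependent data of \citet{CI2011} or the dependence on $p$ obtained by \citet{Mourtada2022}.

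\end{document}
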